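# Thermodynamically rational decision making from repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demon operating a partially observable Szilárd engine is allowed $n$ conditionally independent looks at the particle, and pays for every update of its memory. For any partially informative divider that bisects the container, we prove that the best work output falls short of the Carnot value by an amount of order $1/n$. When a fraction $v$ of the observations is conclusive and the rest is uninformative, we find the sharp constant in this law. For $v\ge 1/2$, such an engine is viable exactly when the temperature ratio exceeds $1+(1-v)/(nv)$. Observers that coarse grain stay bounded away from Carnot efficiency however often they look.

---

An agent facing ambiguous evidence can often look again. Statistically this is very effective, since the error probability of a binary decision falls exponentially with the number of independent observations. A physical agent, however, has to work each observation into its memory before it disappears, and this has a price.

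Partially observable information engines make the price precise [1, 2]. An observer forms a memory at temperature $T_M$ and uses it to extract work at temperature $T=\tau T_M$. A *thermodynamically rational* observer maximizes the net output, which for one observation is an Information Bottleneck problem [3]. Daimer and Still [4, 5] studied a Szilárd engine in which a fraction $v$ of the particle positions reveals the empty side, while the others reveal nothing. Using a parametrization whose optimality they checked numerically, they found that for $v>1/2$ the engine is viable only above $\tau=1/v$.

Their observer looks once. But the particle keeps moving inside its compartment, so a position that is uninformative now may be conclusive a moment later. How much of the thermodynamic cost of uncertainty survives if the observer may look $n$ times, and how should the looks be used?

Repeated measurements appear in the continuous Maxwell demon [6] and in work extraction from imprecise data [7]. Recent studies compare the erasure costs of sequential and parallel inference protocols [8], and optimize encoders that receive all observations at once [9]. The cost of a memory driven by a stream of data is known [10, 11], as is the value of randomization to a learner with finite memory [12]. The $1/n$ law for a process split into $n$ steps is familiar from thermodynamic length [13]. We are not aware of a solution to the optimization over all sequential memories. It is not a step process in the sense of [13], because the observer does not know in which direction its memory should be driven.

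Here we solve this problem asymptotically for the engine of [4], and exactly in part of its parameter space. We then extend the analysis to arbitrary dividers. The rational observer turns out to almost ignore each piece of evidence, even when it is conclusive.

***Szilárd engines with several looks.*** A divider splits the container into two parts of equal volume, and $U=\pm1$ denotes the empty one. The observable $x$ has density $\rho(x)$. The shape of the divider fixes $r(x)=\langle U|x\rangle$, so that $p(x|u)=\rho(x)[1+u\,r(x)]$. We set

$$\kappa=\langle r^2\rangle,\qquad c=\frac{1-\kappa}{\kappa},\tag{1}$$

and call the divider *partially informative* if $0<\kappa<1$.

The divider stays in place while the observer takes looks $X_1,\dots,X_n$, spaced far enough apart to be independent given $U$. A *strategy* consists of an initial memory $M_0$, independent of $U$ and the looks, and of update rules $p_t(m_t|m_{t-1},x_t)$. The memory may have any size and may be continuous. We write $I_t=I[M_t,U]$, measured in nats.

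During look $t$, the apparatus acts on the memory and has access to $x_t$ alone. The least work needed is $kT_M(H[M_{t-1}|X_t]-H[M_t|X_t])$ [10, 11]. Restoring the memory at the end of the cycle takes $kT_M(H[M_n]-H[M_0])$. The total is $kT_MC$, with

$$C=\sum_{t=1}^n\big(I[M_t,X_t]-I[M_{t-1},X_t]\big).\tag{2}$$

The final memory allows the extraction of $kTI_n$ [1]. The net output of the ideal engine, in units of $kT_M$, is therefore

$$W=\tau I_n-C=(\tau-1)I_n-L,\tag{3}$$

where $L=C-I_n$ is the dissipation. For $n=1$ this is the objective of [4]. The efficiency $W/(\tau I_n)$ has the Carnot value exactly when $L=0$.

Expanding $I[M_t,(X_t,U)]$ and $I[M_{t-1},(X_t,U)]$ in both orders gives

$$L=\sum_{t=1}^n(g_t+\ell_t),\qquad g_t=I[M_t,X_t|U],\tag{4}$$

with $\ell_t=I[M_{t-1},U|X_t]-I[M_t,U|X_t]$. Data processing gives $\ell_t\ge0$.

Let $W_n$ be the supremum of $W$ over all strategies, for $\tau>1$. We study the threshold of viability, and the shortfall from a fully observable engine:

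$$\tau_n=1+\inf_{I_n>0}\frac{L}{I_n},\qquad \Delta_n=(\tau-1)\ln2-W_n=\inf\big\{(\tau-1)H[U|M_n]+L\big\}.\tag{5}$$

Thus $W_n>0$ if and only if $\tau>\tau_n$.

***The erasure divider.*** In the engine of [4], $r(x)=\pm1$ with probability $v/2$ each, and $r(x)=0$ with probability $w=1-v$, where $0<v<1$. We call this the *erasure divider*. It has $\kappa=v$ and $c=w/v$.

***Waiting for certainty.*** The obvious strategy keeps the memory blank until the first conclusive look, and then records the result. It fails to learn $U$ with probability only $w^n$. But its first look alone dissipates $g_1=h(v)$, where $h$ is the binary entropy, and no later look recovers this loss.

An observer who was handed all $n$ positions simultaneously would do far better. It would face the one-look problem with $w$ replaced by $w^n$, and coarse graining would leave a shortfall of only $(\tau-1)w^n\ln2+h(w^n)$. One might hope to imitate this by storing every look and compressing at the end. That strategy is among those we allow, and the results below show that no strategy comes close.

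***Rational use of $n$ looks.*** Consider a two-state memory, $m=\pm1$, that starts at random. An uninformative look leaves it untouched. A conclusive look at time $t$ sets it to the correct value with probability $(1+\sigma_t)/2$. Its bias $s_t=\langle M_tU\rangle$ then obeys

$$s_t=v\sigma_t+ws_{t-1},\qquad s_0=0.\tag{6}$$

Let $f(s)=\ln2-h\big(\frac{1+s}2\big)$, so that $f'(s)=\operatorname{artanh}s$. Then $I_t=f(s_t)$ and $\ell_t=0$. By Taylor's theorem,

$$g_t=vf(\sigma_t)+wf(s_{t-1})-f(s_t)=\frac c2\,\frac{(s_t-s_{t-1})^2}{1-\zeta_t^2}\tag{7}$$

for some $\zeta_t$ between $s_{t-1}$ and $\sigma_t$. Dissipation is quadratic in the change of bias, so many small steps are cheaper than one large step. Our main result says when nothing better exists.

**Theorem 1.** *For the erasure divider, the following hold over all strategies.*

*(a) If $v\ge1/2$, then for every $n$,*

$$\tau_n=1+\frac{1-v}{nv}.\tag{8}$$

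*(b) Let $v\ge2/3$ and $\tau_n<\tau\le2$. Write $s_t=\tanh y_t$ and $\sigma_t=\tanh z_t$. Then Eq. (6), together with*

$$z_n=\tau y_n,\qquad z_t=vy_t+wz_{t+1}\quad(1\le t<n),\tag{9}$$

*has a solution with all $\sigma_t\in(0,1)$. Every such solution is a two-state strategy that attains $W_n$.*

*(c) For every $v\in(0,1)$ and $\tau>1$,*

$$\lim_{n\to\infty}n\Delta_n=\frac{\pi^2}{8}\,\frac{1-v}{v},\tag{10}$$

*and two memory states suffice to attain this limit.*

The strategies behind (a) and (c) are simple. For (a), take $s_t=\epsilon t/n$. As $\epsilon\to0$, Eq. (7) gives $L\sim c\epsilon^2/2n$, while $I_n\sim\epsilon^2/2$. Hence $\tau_n\le1+c/n$.

For (c), rotate the bias at constant speed:

$$s_t=\sin(t\delta),\qquad \delta=\frac{\pi}{2(n+j)},\qquad j=\lceil n^{1/4}\rceil.\tag{11}$$

Put $\phi=\pi/2-(t-1)\delta\ge j\delta$. Then $s_t-s_{t-1}\le\delta\sin\phi$ and $1-s_{t-1}\ge2\phi^2/\pi^2$, so $\sigma_t-s_{t-1}=O(1/j)(1-s_{t-1})$ uniformly in $t$. For large $n$ this gives $\sigma_t<1$ and $1-\zeta_t^2=(1+o(1))\sin^2\phi$. Equation (7) yields $L\le(1+o(1))\,nc\delta^2/2$. Also $1-s_n=O(n^{-3/2})$, so $H[U|M_n]=o(1/n)$. Therefore $\limsup n\Delta_n\le\pi^2c/8$.

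The same statistics result if the observer, on seeing conclusive evidence that its memory is wrong, corrects it with probability $(\sigma_t-s_{t-1})/(1-s_{t-1})$. For Eq. (11) this probability tends to zero at every look.

The converse in (a), and part (b), are proved in Appendix A. The converse in (c) is a case of the next theorem.

***Arbitrary dividers.*** A general divider need not offer any conclusive positions. The $1/n$ law survives, and the shape enters the threshold asymptotically through the single number $c$.

**Theorem 2.** *For every partially informative divider, $\tau_n\le1+c/n$ for all $n$, and*

$$\lim_{n\to\infty}n(\tau_n-1)=c.\tag{12}$$

*For every fixed $\tau>1$,*

$$\frac{\pi^2c}{8}\le\liminf_{n\to\infty}n\Delta_n\le\limsup_{n\to\infty}n\Delta_n\le\frac{\pi^2c}{2}.\tag{13}$$

The lower bounds (Appendix B) rest on an angle between the two distributions $p(m_t|u)$. It starts at zero and has to approach $\pi/2$ if the observer is to learn $U$. Whatever the size of the memory, turning it by a small amount $d$ in one look dissipates about $cd^2/2$ or more. The upper bounds (Appendix C) use a continuous pointer that each look shifts slightly.

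***Summary of results.*** The table compares four observers of the erasure divider. The thresholds in the first three rows assume $v\ge1/2$. The last row is derived in the next section.

| Observer | Threshold for $\tau-1$ | Shortfall at fixed $\tau>1$ |
|---|---|---|
| One look | $w/v$ | constant |
| $n$ looks, rational | $w/(nv)$ | $\sim\pi^2w/(8vn)$ |
| $n$ positions at once | $w^n/(1-w^n)$ | $O(nw^n)$ |
| $n$ looks, coarse graining | at least $w/(1+w)$ | bounded away from $0$ |

For $v=1/2$, one look requires the hot bath to be more than twice as hot as the cold one. At $\tau=1.1$, eleven looks are necessary and sufficient for a viable engine. By Eqs. (10) and (13), no divider with the same $\kappa$ has an asymptotically smaller shortfall than the erasure divider.

***Observers limited to coarse graining.*** We say that an observer *coarse grains* if its memory has finitely many states, $M_0$ is constant, and every update is deterministic. Its memory is then a hard partition of the past observations. Let $\omega=1-\langle|r|\rangle$, which is positive for a partially informative divider and equals $w$ for the erasure divider.

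**Theorem 3.** *For every partially informative divider and every $n$, a coarse graining observer has*

$$L\ge\frac{\omega}{1+\omega}\,I_n.\tag{14}$$

*It therefore produces no positive net work for $\tau\le1+\omega/(1+\omega)$.*

*Proof.* Deterministic updates give $H[M_t|U]\le g_t+H[M_{t-1}|U]$, so $H[M_t|U]\le L$ for all $t$. Put $\epsilon=L/\ln2$. Since $I_n\le\ln2$, we may assume $\epsilon<\omega/(1+\omega)$.

Any distribution has entropy at least $2\ln2\,(1-p_{\max})$. This follows from $H\ge h(p_{\max})$ when $p_{\max}\ge1/2$, and from $H\ge-\ln p_{\max}$ otherwise. Hence the masses that the two distributions $p(m_t|u)$ place outside their most likely states sum to at most $\epsilon$. Their overlap $O_t=\sum_m\min_up(m_t{=}m|u)$ is then at least $1-\epsilon$ if these states agree, and at most $\epsilon$ if they differ.

The two distributions $p(x|u)$ have overlap $\omega$. The overlap of product distributions is at least the product of the overlaps, and processing cannot decrease it. So $O_t\ge\omega O_{t-1}$. Since $O_0=1$ and $\omega(1-\epsilon)>\epsilon$, induction gives $O_n\ge1-\epsilon$. Finally, $f(s)\le|s|\ln2$ gives $I_n\le(1-O_n)\ln2\le L$. ∎

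Daimer and Still found a region of parameters in which rational observers can run the engine while coarse graining observers cannot [4]. By Theorems 2 and 3, such a region exists for every partially informative divider once $n$ is large, and its lower edge tends to $\tau=1$.

***Conclusion.*** For an observer that can keep looking, the thermodynamic cost of partial observability is a finite-time effect. The cost decays only as $1/n$, although the available evidence becomes conclusive exponentially fast. Removing it requires noise in the memory, which lets the observer change its mind by degrees.

Some cases remain open. For general dividers, Eq. (13) determines the constant only within a factor of four. For the erasure divider, we have not found the exact threshold at finite $n$ when $v<1/2$, nor the exact optimum when $v<2/3$ or $\tau>2$.

---

***Appendix A: exact results for the erasure divider.*** We write $S_t=\langle U|M_t\rangle$, so that $I_t=\langle f(S_t)\rangle$. We use the Gibbs variational inequality

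$$\langle\varphi\rangle_P-D(P\|Q)\le\ln\langle e^\varphi\rangle_Q,\tag{A1}$$

with equality when $dP/dQ\propto e^\varphi$. The power mean of order $a$ of the two numbers $1\pm\tanh y$ is $N_a(y)=(\cosh ay)^{1/a}/\cosh y$, with $N_0=1/\cosh y$.

**Lemma 1.** *Let $0<\alpha\le1$, $p=1+\alpha$, $0\le q<1$ and $\beta=w(p/q-1)$. The value $q=0$ is allowed only for $t=1$, and then $\beta I_0$ means $0$. Suppose that either*

*(i) $y^*=0$ and $vp+wq\le1$, or*

*(ii) $y^*>0$ and $v\tanh py^*+w\tanh qy^*=\tanh y^*$.*

*Then every strategy satisfies*

$$\alpha I_t-\beta I_{t-1}-g_t\le\Psi(y^*),\qquad\Psi=v\ln N_p^p+w\ln N_q^p.\tag{A2}$$

*In case (ii), equality holds for the two-state update with $s_{t-1}=\tanh qy^*$ and $\sigma_t=\tanh py^*$.*

Case (i) is a form of the hypercontractive inequality for the erasure channel due to Nair and Wang [14]. We prove both cases by a concavity argument in the style of Witsenhausen and Wyner [15].

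*Proof.* Let $\nu$ be the law of $M_t$, and let $R$ be the product of the uniform law on $u$ with $\nu$. The law $P$ of $(U,M_t)$ has density $e^\lambda=1+uS_t(m)$ with respect to $R$. Write $P=vA+wB$, where $A$ and $B$ are conditioned on look $t$ being conclusive or uninformative.

Let $J$ be the mutual information between $U$ and $M_t$ under $B$. An uninformative look is independent of $(U,M_{t-1})$, so $J\le I_{t-1}$. Retaining from $X_t$ only whether it is conclusive gives

$$g_t\ge vD(A\|P)+wD(B\|P)=vD(A\|R)+wD(B\|R)-I_t.$$

Moreover, $I_t=v\langle\lambda\rangle_A+w\langle\lambda\rangle_B$ and $D(B\|R)=J+D(B_M\|\nu)$, where $B_M$ is the memory marginal of $B$. The left side of (A2) is thus at most

$$v\big[p\langle\lambda\rangle_A-D(A\|R)\big]+w\Big[p\langle\lambda\rangle_B-\frac pqJ-D(B_M\|\nu)\Big].$$

Define $y(m)\in[0,\infty]$ by $|S_t(m)|=\tanh y$. By (A1), the first bracket is at most $\ln\langle N_p^p\rangle_\nu$. In the second, apply (A1) first to $u$ at fixed $m$, with $\varphi=q\lambda$, and then to $m$. This bounds it by $\ln\langle N_q^p\rangle_\nu$. If $q=0$, then $U$ and $M_t$ are independent under $B$, and the same bound holds with the $J$ term absent. For the stated two-state update, $y(m)=y^*$ and every step is an equality.

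The quantity $\xi=N_p^p$ increases strictly with $y$, so we can write $N_q^p=\Gamma(\xi)$. We claim that $\Gamma$ is concave. With $\mu=1-q$, differentiation gives

$$-\Gamma'=(\cosh qy)^{(p-q)/q}\,\frac{\sinh\mu y}{\sinh\alpha y},$$

where the first factor is $1$ if $q=0$. The logarithmic derivative of the right side with respect to $y$ is

$$(\alpha+\mu)\tanh qy+\mu\coth\mu y-\alpha\coth\alpha y.$$

If $\alpha\le\mu$, this is nonnegative because $z\coth z$ increases. If $\alpha>\mu$, we use $(z\coth z)'\le\tanh z$, which is equivalent to $\tanh z\le z$. It gives

$$\alpha\coth\alpha y-\mu\coth\mu y\le\frac1y\int_{-\mu y}^{\alpha y}\tanh z\,dz\le(\alpha+\mu)\tanh\frac{(\alpha-\mu)y}{2}.$$

The first step uses that $\tanh$ is odd. The second uses $\tanh(a+z)+\tanh(a-z)\le2\tanh a$ for $a\ge0$. Since $\alpha-\mu\le q$, the claim follows.

By Jensen's inequality, the left side of (A2) is at most the maximum of $v\ln\xi+w\ln\Gamma(\xi)$. This is $\Psi$, regarded as a function of $\xi$, and it is concave. In case (i), its slope at the left endpoint $\xi=1$ is $v-w\mu/\alpha\le0$. In case (ii), $y^*$ is a critical point, because $d\Psi/dy=p(v\tanh py+w\tanh qy-\tanh y)$. In both cases the maximum is at $y^*$. ∎

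*Proof of Theorem 1(a).* For $v\ge1/2$ we have $c\le1$. At look $t$, apply case (i) with $\alpha=c/t$ and $q=1-1/t$. Then $vp+wq=1$, $\Psi(0)=0$, and $\beta=c/(t-1)$ for $t>1$. Hence

$$g_t\ge\frac{cI_t}{t}-\frac{cI_{t-1}}{t-1},$$

with the last term absent for $t=1$. Summing gives $L\ge cI_n/n$. ∎

*Proof of Theorem 1(b).* By Eq. (7), a two-state strategy has

$$W=\tau f(s_n)+v\sum_{t<n}f(s_t)-v\sum_{t\le n}f(\sigma_t).$$

Take a maximizer over $[-1,1]^n$. Replacing each $\sigma_t$ by $|\sigma_t|$ cannot lower $W$, so we may assume $\sigma_t\ge0$. Since $s_t\le1-w^t$ and $f'(1)=\infty$, all $\sigma_t<1$. The stationarity conditions are

$$z_t=\tau w^{n-t}y_n+v\sum_{i=t}^{n-1}w^{i-t}y_i,$$

which is Eq. (9). For $\tau>\tau_n$ the maximum is positive, by the strategy $s_t=\epsilon t/n$. So $y_n>0$, and hence all $z_t>0$.

Now take any solution with all $\sigma_t\in(0,1)$. We show by backward induction that

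$$y_t<z_t\le2y_t.\tag{A3}$$

This holds at $t=n$. Suppose it holds at $t+1$. Then $\sigma_{t+1}>s_{t+1}$, so Eq. (6) gives $y_t<y_{t+1}$, and Eq. (9) gives $z_t>y_t$. For the upper bound there are two cases.

If $s_t^2\le2v-1$, then $\sigma_t\le s_t/v\le2s_t/(1+s_t^2)=\tanh2y_t$.

Otherwise $s_t^2>2v-1\ge1/3$, so that $2w>1-s_t^2$ and $(1+s_t)(1+s_t^2)>2$. Then

$$1-s_{t+1}\ge w(1-s_t)>\frac{(1-s_t)^2}{1+s_t^2}=1-\tanh2y_t.$$

Thus $z_{t+1}\le2y_{t+1}<4y_t$, and $z_t\le(v+4w)y_t\le2y_t$. This proves (A3).

Apply case (ii) of Lemma 1 at look $t$, with $y^*=y_t$, $p_t=z_t/y_t$ and $q_t=y_{t-1}/y_t$. Its hypotheses follow from (A3) and Eq. (6). Equation (9) gives $\beta_t=\alpha_{t-1}$ for $t>1$, and $\alpha_n=\tau-1$. The inequalities telescope, so every strategy has

$$W\le(\tau-1)I_n-\sum_tg_t\le\sum_t\Psi_t(y_t).$$

The two-state strategy attains equality throughout. ∎

***Appendix B: lower bounds for arbitrary dividers.*** Fix $\eta\in(0,1)$. Put $\gamma=1-\eta^2$ and $F(s)=\sqrt{1-\gamma s^2}$. Define $\theta_t\in[0,\pi/2)$ by $\cos\theta_t=\langle F(S_t)\rangle$, so that $\theta_0=0$. As $\eta\to0$, this becomes the Bhattacharyya angle between the two distributions $p(m_t|u)$. The constants $K,K_1,K_2$ below depend only on $\eta$ and $\kappa$.

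**Lemma 2.** *Every strategy satisfies*

$$L\ge\frac{c\,\theta_n^2}{2(1+\eta)(\sqrt n+K)^2}.\tag{B1}$$

*Proof.* We may assume that all $g_t$ are finite. Fix $t$, and let

$$b(u,m)=\frac{1-\gamma uS_t(m)}{F(S_t(m))}.$$

Then $0\le b\le2/\eta$ and $\langle b(U,M_t)\rangle=\cos\theta_t$.

*Step 1: a fixed input cannot increase the angle.* Let $M^x$ be the result of applying update $t$ to $M_{t-1}$ with a fixed input $x$. Then $\langle U|M_{t-1},M^x\rangle=S_{t-1}$. The Cauchy–Schwarz inequality gives $1-\gamma ss'\ge F(s)F(s')$. Hence $\langle b(U,M^x)\rangle\ge\cos\theta_{t-1}$ for every $x$.

Integrate this against $\rho(x)[1-r(x)^2]$, which equals $p(x|u)[1-ur(x)]$ for both values of $u$. The result is $\langle[1-Ur(X_t)]\,b(U,M_t)\rangle\ge(1-\kappa)\cos\theta_{t-1}$. Since $\langle Ur(X_t)|U\rangle=\kappa$, we obtain

$$(1-\kappa)(\cos\theta_{t-1}-\cos\theta_t)\le\langle Z\rangle,\qquad Z=[\kappa-Ur(X_t)]\,[b-\langle b|U\rangle].\tag{B2}$$

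*Step 2: the variance of $b$.* Fix $u$ and put $s=uS_t(m)$. Given $U=u$, the memory has density $1+s$ with respect to its law $\nu$, and $\langle s\rangle_\nu=0$. Direct calculation, using $s^3\le s^2$ in the second relation, gives

$$(1+s)b=F+\frac{\eta^2s}{F},\qquad(1+s)b^2\le1-\gamma s+\eta^2s.$$

The second relation gives $\langle b^2|u\rangle\le1$. The first, with $F\ge\eta$, gives

$$\langle b|u\rangle=\cos\theta_t+\eta^2\Big\langle s\,\frac{1-F}{F}\Big\rangle_\nu\ge\cos\theta_t-\eta(1-\cos\theta_t).$$

So $e=1-\langle b|u\rangle$ lies in $[0,1]$ and is at most $(1+\eta)(1-\cos\theta_t)$. The function $e(2-e)$ is increasing and concave on $[0,1]$ and vanishes at $0$. Therefore

$$\operatorname{Var}(b|u)\le e(2-e)\le(1+\eta)\sin^2\theta_t.$$

*Step 3: the cost of one look.* Let $Q$ be the law with the true marginals of $(U,X_t)$ and $(U,M_t)$ under which $X_t$ and $M_t$ are independent given $U$. The true law has relative entropy $g_t$ with respect to $Q$. Under $Q$, the variable $Z$ has mean zero and variance at most $V=(1+\eta)\kappa(1-\kappa)\sin^2\theta_t$. Also $|Z|\le Z_0=4/\eta$.

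Bernstein's bound [16] states that $\ln\langle e^{aZ}\rangle_Q\le a^2V/[2(1-aZ_0/3)]$ for $0<a<3/Z_0$. Applying (A1) and optimizing over $a$ gives $\langle Z\rangle\le\sqrt{2Vg_t}+Z_0g_t/3$. With $\delta_t^2=2(1+\eta)g_t/c$, inequality (B2) becomes

$$\cos\theta_{t-1}-\cos\theta_t\le\delta_t\sin\theta_t+K_1\delta_t^2.\tag{B3}$$

*Step 4: summation.* Put $G^2=\sum_t\delta_t^2$. If $G=0$, then (B3) gives $\theta_n=0$. Otherwise, let $t_0$ be the last time at which $\theta_{t_0}\le G$.

Consider $t>t_0$ with $d=\theta_t-\theta_{t-1}>0$. Then $\sin\theta_t\ge G/2$ and $\delta_t\le G$. The left side of (B3) is at least $\frac12d\sin\theta_t$, which gives $d\le(2+4K_1)\delta_t$. It is also at least $d\sin\theta_t-d^2/2$, which now gives $d\le\delta_t+K_2\delta_t^2/G$.

Summing over $t>t_0$ and using Cauchy–Schwarz yields $\theta_n\le(\sqrt n+1+K_2)G$. By Eq. (4), $L\ge cG^2/[2(1+\eta)]$, which proves (B1). ∎

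*Lower bounds in Theorem 2.* Comparing derivatives shows that $f(s)\le1-\sqrt{1-s^2}$. Since $F(s)\le\sqrt{1-s^2}+\eta$, we also have

$$1-F(s)=\frac{\gamma s^2}{1+F(s)}\ge(1-\eta)\big(1-\sqrt{1-s^2}\big).$$

Thus $(1-\eta)I_n\le1-\cos\theta_n\le\theta_n^2/2$, and Lemma 2 gives

$$\tau_n-1\ge\frac{1-\eta}{1+\eta}\,\frac{c}{(\sqrt n+K)^2}.$$

Letting $n\to\infty$ and then $\eta\to0$ proves $\liminf n(\tau_n-1)\ge c$.

Next, take a sequence of strategies with $(\tau-1)H[U|M_n]+L=O(1/n)$. Then $|S_n|\to1$ in probability, so $\cos\theta_n\to\eta$. Lemma 2 gives $\liminf nL\ge c(\arccos\eta)^2/[2(1+\eta)]$. Letting $\eta\to0$ proves $\liminf n\Delta_n\ge\pi^2c/8$. This also completes the proof of Theorem 1(c). ∎

***Appendix C: pointer strategies.*** Let $M_0$ be real with a smooth positive density $\varphi$, and set

$$M_t=M_{t-1}+\frac{a\,r(X_t)}{n\kappa},\qquad a>0.$$

Then $M_n=M_0+aU+Y$. Given $U$, the variable $Y$ is a sum of $n$ independent centered terms of size $O(1/n)$. It has $\langle Y^2\rangle=a^2c/n$ and $\langle|Y|^3\rangle=O(n^{-3/2})$.

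Shifts preserve the differential entropy conditioned on $X_t$, so Eq. (2) telescopes to $C=H[M_n]-H[M_0]$. Hence

$$L=H[M_n|U]-H[M_0]=I[M_0+Y,Y|U]\le\big\langle D(\varphi(\cdot-Y)\|\varphi)\big\rangle.\tag{C1}$$

For the threshold, take $\varphi$ to be standard Gaussian. Then $L\le a^2c/2n$, while

$$I_n\ge\frac{\langle S_n^2\rangle}{2}\ge\frac{\langle UM_n\rangle^2}{2\langle M_n^2\rangle}=\frac{a^2}{2(1+a^2+a^2c/n)}.$$

Letting $a\to0$ gives $\tau_n\le1+c/n$.

For the shortfall, fix $a>1$. Start from the density $\cos^2(\pi m/2)$ on $[-1,1]$, familiar from minimax estimation [17], whose Fisher information is $\pi^2$. Let $\varphi$ be its convolution with a centered Gaussian of standard deviation $\epsilon=n^{-1/20}$. Convolution does not increase Fisher information. Moreover, $(\ln\varphi)'''$ is $\epsilon^{-6}$ times the third cumulant of a distribution on $[-1,1]$, so its modulus is at most $8\epsilon^{-6}$. Taylor expansion gives

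$$D(\varphi(\cdot-y)\|\varphi)\le\frac{\pi^2y^2}{2}+\frac{4|y|^3}{3\epsilon^6}.$$

By (C1), $L\le\pi^2a^2c/2n+O(n^{-6/5})$.

The sign of $M_n$ differs from $U$ only if the Gaussian noise plus $Y$ has modulus at least $a-1$. By the Gaussian tail bound and Hoeffding's inequality, this probability decays faster than any power of $n$. Fano's inequality then gives $H[U|M_n]=o(1/n)$. Letting $n\to\infty$ and then $a\downarrow1$ proves $\limsup n\Delta_n\le\pi^2c/2$, and completes the proof of Theorem 2. ∎
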